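\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pb}{\mathbb{P}_{\mathrm{base}}}
\newcommand{\Pf}{\mathbb{P}_{\mathrm{fine}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Eliciting Fine-Tuned Behavior at the Optimal Rate\\ via Selected Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised fine-tuning (SFT) adapts a language model by changing its weights, while in-context learning (ICL) adapts it by showing it examples. We determine how many examples a prompt needs to reproduce a fine-tuned model when the base model performs Bayesian ICL. Suppose an arbitrary fine-tuning algorithm learns a task to total variation error $\delta$ and acquires $K$ nats of information relative to the pretraining prior. We prove that one pass over $4k$ of the fine-tuning examples selects fewer than $k$ that bring the frozen base model within expected distance $2\delta+2K/k+e^{-k/4}$ of the fine-tuned model. Earlier general bounds decay as $\sqrt{K/k}$. Our bound involves neither the vocabulary size, the output length, the number of contexts, nor the input dimension. When fine-tuning reweights the latent tasks, a random prompt achieves error $K/k$ on all inputs at once, and the constant $1$ is optimal. No choice of demonstrations improves on the order $K/k$ in the worst case. The gain depends on having the fine-tuned model as a guide: without it, every technique that makes at most $e^{K/10}$ finite-precision calls to the base model has worst-case error $\Omega(\sqrt{K/k})$, even with a dataset of doubly exponential size. We also prove versions of the upper bound for base models that are not Bayesian.
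\end{abstract}

\section{Introduction}
\label{sec:intro}

A few well-chosen demonstrations can make a base language model behave much like its fine-tuned descendant \cite{lin}. This suggests that fine-tuning often selects among behaviors that the base model already has. It also raises a quantitative question: how many examples must a prompt contain to reproduce a given fine-tuned model, and how should they be chosen?

Sharma \cite{sharma} formulated this question in total variation distance. That paper proposed an error of order $1/\sqrt{k}$ for $k$ examples, together with dataset sizes for text generation and linear classification. It suggested that $1/k$ might be possible for simple tasks, and left optimal subset selection open. Its argument has two gaps. Turing completeness shows that \emph{some} transformer can carry out a computation, which says nothing about the given base model. Also, the dataset bounds carry an additive ICL error $\eta$ that is assumed to be small and is not bounded.

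We work in the model of ICL that \cite{sharma} invokes, Bayesian inference over latent tasks \cite{xie}, with an arbitrary prior and an arbitrary fine-tuning algorithm. The number of examples is then governed by the information $K$ acquired in fine-tuning. Beyond the fine-tuned model's own error, \emph{the optimal error with $k$ examples has order $K/k$}.

The prompt is built by a simple rule. Keep an example if the fine-tuned model gives it higher probability than the currently prompted base model does, and otherwise keep it with probability one half. An unselected example may supply only about $\varepsilon^2$ nats of evidence against a prediction that is wrong by $\varepsilon$. A selected example supplies about $\varepsilon$ nats, because the base model treats it as if it had not been selected. We show that the total evidence available to any such rule is at most $K$. Table~\ref{tab:rates} summarizes the resulting rates.

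\begin{table}[ht]
\centering
\caption{Optimal worst-case error with $k$ examples per prompt, when the base model mixes $e^K$ tasks and fine-tuning identifies the task. Parameter ranges are given in Theorems~\ref{thm:lower} and~\ref{thm:blackbox}.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
\textbf{Available to the technique} & \textbf{Error} & \textbf{Attained by}\\
\midrule
Dataset and up to $e^{K/10}$ calls to the base model & $\Theta(\sqrt{K/k})$ & Unselected examples\\
Also the fine-tuned model, while the prompt is built & $\Theta(K/k)$ & One-pass selection\\
\bottomrule
\end{tabular}
\end{table}

The paper makes four contributions:
\begin{enumerate}
\item A one-pass procedure that converts a fine-tuned model into a single prompt drawn from its dataset, at rate $K/k$ (Theorem~\ref{thm:main}).
\item The same quadratic improvement for non-Bayesian base models that satisfy a cross-entropy guarantee (Theorem~\ref{thm:general}).
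\item Bounds that hold on all inputs at once, with an optimal constant, and a characterization of the behaviors that prompts can elicit (Theorem~\ref{thm:uniform}, Corollaries~\ref{cor:linear} and~\ref{cor:char}).
\item Matching lower bounds: $K/k$ for all choices of demonstrations, and $\sqrt{K/k}$ for black-box techniques that lack the fine-tuned model (Theorems~\ref{thm:lower} and~\ref{thm:blackbox}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\subsection{Expressive Power of Prompts}
A suitably constructed transformer can be programmed by prompts \cite{qiu}, and soft prompts can make random transformers universal approximators \cite{hsu}. Prefixes also have structural limits that weight updates do not have \cite{petrov}. We instead fix the base model's behavior and allow only input-output examples in the prompt.

\subsection{In-Context Learning}
Xie et al.\ \cite{xie} modeled ICL as Bayesian inference. Later bounds on prompt length assume that tasks are separated in KL divergence \cite{wies,wolf}. Without separation, Jeon et al.\ \cite{jeon} bound the excess cross-entropy of $k$ random examples by an information quantity divided by $k$. Pinsker's inequality turns this into the rate $\sqrt{K/k}$ in total variation. Genewein et al.\ \cite{genewein} show that a long enough prompt elicits a task supported by the prior, and that a fixed prompt may fail to elicit a mixture of tasks. Theorem~\ref{thm:uniform} gives the optimal rate for the first problem and achieves it for the second by randomizing the prompt.

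\subsection{Information Stored by Fine-Tuning}
The mutual information between weights and data is a standard measure of what a learner retains \cite{russo,xu}. We use the change-of-measure argument of those papers. Chlon and Huang \cite{chlon} bound from below the information that weights need in order to imitate a context, which is the opposite conversion to ours. Li and Long \cite{li} use information to bound the optimism of scores computed on selected examples.

\subsection{Teaching and Data Selection}
Zhu \cite{zhu} studies optimal teaching of Bayesian learners in exponential families. The closest work is that of Ma et al.\ \cite{ma}. They prove that a teacher who knows the target can accelerate two one-dimensional learners by selecting from a random sample, and they leave guarantees for general learners open. Barak-Pelleg and Berend \cite{barak} extend the result for sample means. These special problems allow rates faster than $1/k$, which Theorem~\ref{thm:lower} rules out in general. Online thinning gives a related gain for discrepancy \cite{dwivedi}.

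Our rule is a randomized threshold version of the reducible-loss criterion of Mindermann et al.\ \cite{mindermann}, and the sets it uses are Scheff\'e sets \cite{devroye}. Lemma~\ref{lem:budget} is an analogue of the Sagawa--Ueda identity for feedback control \cite{sagawa}. Theorem~\ref{thm:general}(a) follows the pattern of mistake-bound arguments \cite{littlestone}.

\section{Preliminaries}
\label{sec:prelim}

Inputs and outputs lie in finite sets $\X$ and $\Y$, such as token strings of bounded length. An output may be an entire response. Logarithms are natural.

\begin{definition}[Tasks and Prompts]
A \emph{task} is a conditional distribution $\theta(y|x)$. An \emph{example} is a pair $z=(x,y)$, and we write $\theta(z)=\theta(y|x)$. A \emph{prompt} is a sequence $S=(z_1,\dots,z_t)$, with likelihood $\theta(S)=\prod_i\theta(z_i)$. A \emph{base model} maps each prompt $S$ to a conditional distribution $\Pb^S=\Pb(\cdot\,|\,\cdot,S)$.
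\end{definition}

Fix an input distribution $\mu$. We use the average and the worst-case distance,
\[
\TV_\mu(p,q)=\sum_x\mu(x)\,\TV\big(p(\cdot|x),q(\cdot|x)\big),\qquad
\TV_\infty(p,q)=\max_x\TV\big(p(\cdot|x),q(\cdot|x)\big).
\]
For a function $g$ on $\X\times\Y$, let $\ip{g}{q}=\sum_z g(z)q(z)$ and $q[g]=\sum_{x,y}\mu(x)q(y|x)g(x,y)$. For a set $G$, let $q[G]=q[\one_G]$. Then $\TV_\mu(p,q)$ is the maximum of $q[h]-p[h]$ over $h$ with values in $[0,1]$, and the maximum is attained by the indicator of $\{z:q(z)>p(z)\}$.

\begin{definition}[Supervised Fine-Tuning]
A downstream task $\theta$ is drawn from a distribution $\rho$, which may be a point mass. Given $\theta$, the dataset $D$ consists of $N$ independent examples with $x\sim\mu$ and $y\sim\theta(\cdot|x)$. A \emph{fine-tuning algorithm} is any randomized map from $D$ to weights $W$, which determine a conditional distribution $\Pf$. Its error is $\delta=\E\,\TV_\mu(\Pf,\theta)$.
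\end{definition}

The architecture, the optimizer and the loss are unrestricted. In particular, $\Pf$ need not be Bayesian.

\begin{assumption}[Bayesian In-Context Learning]
\label{as:bayes}
There is a prior $\pi$ on tasks with the following property. Let $P(S)=\int\theta(S)\,d\pi(\theta)$, and call $S$ \emph{admissible} if $P(S)>0$. For every admissible $S$, the model $\Pb^S$ equals the posterior predictive distribution
\[
B_S(z)=P(S,z)/P(S).
\]
\end{assumption}

This is the predictor that minimizes pretraining cross-entropy when each document consists of examples from a task drawn from $\pi$. The prior need not have atoms or be finitely supported. Under Assumption~\ref{as:bayes} we consider only admissible prompts.

\begin{assumption}[Access During Selection]
\label{as:access}
While building the prompt, the technique can read a \emph{pool} $D_0$, consisting of the first $n$ examples of $D$, and can evaluate the probabilities that the two models assign to an example. Afterwards only the prompted base model is used.
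\end{assumption}

We use the Donsker--Varadhan inequality: for probability measures $Q,R$ and bounded $F$,
\begin{equation}
\label{eq:dv}
\E_QF\le\KL(Q\|R)+\log\E_Re^F.
\end{equation}

\section{Main Theorem}
\label{sec:main}

Define the \emph{information acquired by fine-tuning} as
\begin{equation}
\label{eq:K}
K=\KL(\rho\|\pi)+I(W;\theta,D_0).
\end{equation}
The first term measures how unusual the downstream tasks are under pretraining. The second is at most $I(W;D)$, because $W$ depends on $\theta$ only through $D$. For example, it is at most $b\log2$ if the weight update is stored in $b$ bits.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:bayes} and~\ref{as:access} hold. Let $k\ge1$, $\lambda>0$ and $n\ge2(1+\lambda)k$. One pass over the pool, with at most one evaluation of each model per example, selects a subsequence $S$ of fewer than $k$ examples such that
\begin{equation}
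\label{eq:main}
\E\,\TV_\mu\big(\Pb^S,\Pf\big)\le(1+\lambda)\,\delta+\Big(1+\frac1\lambda\Big)\frac Kk+e^{-k/4}.
\end{equation}
The procedure does not need to know $\pi$, $\rho$, $\mu$, $\delta$ or $K$.
\end{theorem}

The expectation is over the task, the data and the randomness of both algorithms. The same prompt serves every query. Taking $\lambda=1$ gives the bound in the abstract. A term $\delta$ is unavoidable: if $\pi=\rho$ is a point mass, no prompt changes the base model, and the left side equals $\delta$. Theorem~\ref{thm:lower} shows that a term of order $K/k$ is also unavoidable.

\section{Proof of Theorem~\ref{thm:main} and Extensions}
\label{sec:proof}

The proof has three steps. We construct the selection rule, bound the evidence that any adaptive rule can supply, and show that our rule supplies evidence in proportion to the current error. We then relax the assumptions, derive minimal dataset sizes, and prove the lower bounds for bounded contexts.

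\subsection{Construction of the Inference Technique}

Draw $\tau$ uniformly from $\{0,\dots,k-1\}$ and start from the empty prompt $S$. Until $|S|=\tau$ or the pool is exhausted, read the next example $z$ and do the following:
\begin{enumerate}
\item If $\Pf(z)>\Pb^S(z)$, append $z$ to $S$.
\item Otherwise, append $z$ with probability $1/(1+\lambda)$.
\end{enumerate}
Return $S$. We call this procedure the \emph{filter}.

\subsection{An Information Budget for Adaptive Prompts}

Write $S_t=(z_1,\dots,z_t)$ and $B_t=B_{S_t}$. A \emph{selection rule} specifies, for each $t\le k$, a nonnegative function $g_t$ on $\X\times\Y$ that is determined by $(W,S_{t-1})$. We require that $1\le\ip{g_t}{q}\le C$ for a constant $C$ and all conditional distributions $q$.

\begin{lemma}
\label{lem:budget}
Fix a selection rule. Let $R$ be a law of $(\theta,W,S_k)$ under which $\theta\sim\pi$, the variable $W$ is independent of $\theta$, and
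\begin{equation}
\label{eq:tilt}
R(z_t=z\mid\theta,W,S_{t-1})=\frac{g_t(z)\,\theta(z)}{\ip{g_t}{\theta}}.
\end{equation}
Then every law $Q\ll R$ satisfies
\[
\sum_{t=1}^k\E_Q\log\frac{\ip{g_t}{\theta}}{\ip{g_t}{B_{t-1}}}\le\KL(Q\|R).
\]
\end{lemma}

\begin{proof}
Under $R$ the prompt $S_k$ is almost surely admissible. Let $F$ be the sum of the $k$ logarithms, which is bounded. Fix $W$. The factors $\ip{g_t}{\theta}$ in $e^F$ cancel the denominators in \eqref{eq:tilt}. Summing over admissible prompts,
\[
\E_R[e^F\mid W]
=\sum_{S_k}\Big(\int\theta(S_k)\,d\pi(\theta)\Big)\prod_{t=1}^k\frac{g_t(z_t)}{\ip{g_t}{B_{t-1}}}
=\sum_{S_k}\prod_{t=1}^k\frac{g_t(z_t)\,B_{t-1}(z_t)}{\ip{g_t}{B_{t-1}}}=1.
\]
The first equality uses that $g_t$ does not depend on $\theta$. The second uses $P(S_k)=\prod_tB_{t-1}(z_t)$. The third holds because each factor is a probability distribution in $z_t$, supported on admissible extensions of $S_{t-1}$. Now apply \eqref{eq:dv}.
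\end{proof}

The examples themselves may reveal far more than $\KL(Q\|R)$ nats about the task, especially when outputs are long. That information does not enter the lemma, which is why our bounds do not involve $|\Y|$.

\subsection{From Information to Total Variation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $K<\infty$. For the analysis, extend the pool by an infinite sequence of fresh examples from $\theta$, and run the filter until it has kept $k$ examples. Let $Q$ be the resulting law of $(\theta,W,S_k)$. Set
\[
G_t=\{z:\Pf(z)>B_{t-1}(z)\},\qquad g_t(x,y)=\mu(x)\big(1+\lambda\one_{G_t}(x,y)\big).
\]
This is a selection rule, since $\ip{g_t}{q}=1+\lambda q[G_t]$.

Consider a reference experiment in which $\theta\sim\pi$, the pool is drawn from $\theta$, and $W$ has its original marginal law but is independent of both. Extend the pool and run the filter as before. Given $(\theta,W)$, the examples read are now independent, so rejection sampling shows that the kept examples follow \eqref{eq:tilt}. Call the resulting law $R$. The two experiments produce $S_k$ from $(\theta,D_0,W)$ by the same randomized map. By the chain rule, the divergence between their laws of $(\theta,D_0,W)$ is $\KL(\rho\|\pi)+I(W;\theta,D_0)$. Data processing therefore gives $\KL(Q\|R)\le K$.

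On $[0,1]$, the function $f(u)=\log(1+\lambda u)$ has derivative between $\lambda/(1+\lambda)$ and $\lambda$. By the choice of $G_t$,
\[
\Pf[G_t]-B_{t-1}[G_t]=\TV_\mu(B_{t-1},\Pf),\qquad
\big|\theta[G_t]-\Pf[G_t]\big|\le\TV_\mu(\Pf,\theta).
\]
Adding and subtracting $f(\Pf[G_t])$, we obtain
\begin{equation}
\label{eq:step}
\log\frac{\ip{g_t}{\theta}}{\ip{g_t}{B_{t-1}}}
=f(\theta[G_t])-f(B_{t-1}[G_t])
\ge\frac{\lambda}{1+\lambda}\TV_\mu(B_{t-1},\Pf)-\lambda\,\TV_\mu(\Pf,\theta).
\end{equation}
Sum over $t$, take expectations and apply Lemma~\ref{lem:budget}. The result is
\[
\E\,\TV_\mu(B_\tau,\Pf)=\frac1k\sum_{t=1}^k\E\,\TV_\mu(B_{t-1},\Pf)\le(1+\lambda)\delta+\Big(1+\frac1\lambda\Big)\frac Kk.
\]

It remains to remove the extension of the pool. Attach to each pool example an independent coin with success probability $1/(1+\lambda)$, to be used in step 2. Any example that is read and whose coin succeeds is kept. The filter thus returns $S_\tau$ whenever at least $k$ coins succeed. The expected number of successes is at least $2k$, so by the Chernoff bound this fails with probability at most $e^{-k/4}$. Since $\TV_\mu\le1$, inequality \eqref{eq:main} follows.
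\end{proof}

\subsection{Practical Scenarios}
\label{sec:practical}

\paragraph{Bounding $K$ by a learning curve.}
Suppose the pool is held out and $W$ is trained on the remaining $N'$ examples, denoted $D_1$. Then $I(W;\theta,D_0)=I(W;\theta)\le I(D_1;\theta)$. By the chain rule, $I(D_1;\theta)$ is the sum over $i<N'$ of the expected excess cross-entropy, relative to $\theta$, of the Bayes predictor for $\rho$ after $i$ examples. No learner has smaller expected cross-entropy. Hence
\[
K\le\KL(\rho\|\pi)+\sum_{i=0}^{N'-1}L_i,
\]
where $L_i$ is the expected excess cross-entropy of fine-tuning on $i$ examples. This bound does not involve the number of weights. If $\rho=\pi$ and $L_i\le d/(i+1)$ for all $i$, then $\delta\le\sqrt{d/N'}$ by Pinsker's inequality, and $\mathcal O(\sqrt{dN'}\log N')$ selected examples give error $\mathcal O(\sqrt{d/N'})$ for $1\le d<N'$.

\paragraph{Approximately Bayesian models.}
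Suppose only that $\TV_\mu(\Pb^S,B_S)\le\eta$ for all admissible prompts with fewer than $k$ examples. Define $G_t$ using $\Pb$, as the filter does. Lemma~\ref{lem:budget} still applies, and replacing $\Pb^{S_{t-1}}[G_t]$ by $B_{t-1}[G_t]$ in \eqref{eq:step} costs at most $\lambda\eta$. So \eqref{eq:main} holds with $\delta+\eta$ in place of $\delta$.

\paragraph{Arbitrary models.}
For unselected examples, Pinsker's inequality converts excess cross-entropy $r$ into distance $\sqrt{r/2}$. The next theorem shows that selection removes the square root, whatever mechanism the base model uses to learn.

\begin{theorem}
\label{thm:general}
Let $\Pb$ be any base model with positive output probabilities, and let $q$ be any conditional distribution.
\begin{enumerate}
\item[(a)] Suppose that $\sum_{t=1}^k\log\big(q(z_t)/\Pb^{S_{t-1}}(z_t)\big)\le kr$ for every sequence of $k$ examples. Then some prompt $S$ with fewer than $k$ examples has $\TV_\infty(\Pb^S,q)\le r$.
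\item[(b)] For $h:\X\times\Y\to[0,1]$, let $\nu_h$ be the distribution proportional to $\mu(x)q(y|x)(1+h(x,y))$. Suppose that for every such $h$,
\[
\E_{S\sim\nu_h^k}\,\E_{z\sim\nu_h}\log\frac{q(z)}{\Pb^S(z)}\le r.
\]
Then $\TV_\mu\big(\E_{S\sim\nu_h^k}\Pb^S,\,q\big)\le2r$ for some $h$.
\end{enumerate}
\end{theorem}

The average $\E_S\Pb^S$ is the output distribution when a fresh prompt is drawn for each query. The hypothesis of (b) concerns only independent examples, drawn from distributions within a factor of two of the target.

\begin{proof}
(a) Choose each $z_t$ to maximize $q(z)/\Pb^{S_{t-1}}(z)$. For some $t$ this maximum is at most $e^r$. Then $\Pb^{S_{t-1}}\ge e^{-r}q$ everywhere, so the distance at every input is at most $1-e^{-r}\le r$.

(b) The conditional distribution $b_h=\E_{S\sim\nu_h^k}\Pb^S$ is continuous in $h$. Map $h$ to the set of maximizers of $q[h']-b_h[h']$ over $h'\in[0,1]^{\X\times\Y}$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point $h$ by Kakutani's theorem. At that point $q[h]-b_h[h]=\TV_\mu(b_h,q)$. By Jensen's inequality,
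\[
r\ge-\log\E_{S,z}\frac{\Pb^S(z)}{q(z)}\ge\log\frac{1+q[h]}{1+b_h[h]}\ge\frac12\TV_\mu(b_h,q).\qedhere
\]
\end{proof}

\subsection{Minimal Datasets}

We now fix one fine-tuned model $q$ and ask for accuracy on every input. The prompt may contain any examples, not only those in $D$.

\subsubsection{Text Generation}

For a distribution $\rho$ on tasks, let $\mathbb P_\rho(y|x)=\int\theta(y|x)\,d\rho(\theta)$. This is the model obtained when fine-tuning changes the weights of the latent tasks from $\pi$ to $\rho$.

\begin{theorem}
\label{thm:uniform}
Under Assumption~\ref{as:bayes}, let $k\ge1$ and let $q$ be any conditional distribution.
\begin{enumerate}
\item[(a)] If $\pi\{\theta:\TV_\infty(\theta,q)\le\delta\}\ge e^{-K}$, then a single prompt $S$ with fewer than $k$ examples satisfies
\[
\TV_\infty(\Pb^S,q)\le\delta+\frac Kk.
\]
\item[(b)] For every $\rho$ there is a distribution on prompts of $k$ examples, independent of the query, such that
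\[
\TV_\infty\big(\E_S\Pb^S,\mathbb P_\rho\big)\le\frac{\KL(\rho\|\pi)}{k}.
\]
\end{enumerate}
In neither part can the last term be multiplied by a universal constant smaller than $1$.
\end{theorem}

Thus $\lceil K/\varepsilon\rceil$ demonstrations reproduce a reweighting of divergence $K$ within $\varepsilon$, for entire responses of any length and on any number of contexts.

\begin{proof}
(a) Let $T$ be the least error among prompts with fewer than $k$ examples, and assume $T>\delta$. Given $S_{t-1}$, let $x_t$ be an input at which $B_{t-1}$ is farthest from $q$. Put
\[
G_t=\{y:q(y|x_t)>B_{t-1}(y|x_t)\},\qquad g_t(x,y)=\one\{x=x_t\}\big(1+\lambda\one\{y\in G_t\}\big).
\]
Apply Lemma~\ref{lem:budget} with constant $W$, and with $Q$ equal to $R$ conditioned on $\TV_\infty(\theta,q)\le\delta$. Then $\KL(Q\|R)\le K$. Under $Q$ we have $\theta(G_t|x_t)-B_{t-1}(G_t|x_t)\ge T-\delta>0$, so each logarithm in the lemma is at least $\lambda(T-\delta)/(1+\lambda)$. Hence $T\le\delta+(1+1/\lambda)K/k$. Let $\lambda\to\infty$.

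(b) Assume $K:=\KL(\rho\|\pi)<\infty$. The set $\mathcal G=\{g\ge0:\sum_x\max_yg(x,y)\le1\}$ is compact and convex, and $\TV_\infty(p,p')=\max_{g\in\mathcal G}\ip{g}{p'-p}$. There are finitely many admissible prompts of length $k$. By the minimax theorem, it suffices to find for each fixed $g\in\mathcal G$ a random prompt with
\begin{equation}
\label{eq:dual}
\E_S\ip{g}{B_S}\ge\ip{g}{\mathbb P_\rho}-K/k.
\end{equation}
Put $u(\theta)=\ip{g}{\theta}\in[0,1]$ and $Z_j=\int u^j\,d\pi$. If $Z_k=0$, then $\ip{g}{\mathbb P_\rho}=0$ because $\rho\ll\pi$, and any prompt works. Otherwise draw $S$ with probability $P(S)\prod_ig(z_i)/Z_k$. These probabilities sum to one, and
\[
\E_S\ip{g}{B_S}=Z_{k+1}/Z_k=:c\in(0,1].
\]

Let $v=k(u-c)$. We claim that for all $u\in[0,1]$,
\[
e^v\le1+ve^v\le1+v\,(u/c)^k.
\]
The first inequality is a rearrangement of $1-v\le e^{-v}$. For the second, $ue^{-u}$ is increasing on $[0,1]$. So $(u/c)^k\ge e^v$ when $v\ge0$, and $(u/c)^k\le e^v$ when $v\le0$. Integrating the claim gives
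\[
\int e^{k(u-c)}\,d\pi\le1+kc^{-k}(Z_{k+1}-cZ_k)=1.
\]
By \eqref{eq:dv}, $k\big(\int u\,d\rho-c\big)\le K$, which is \eqref{eq:dual}.

For optimality, take one input, outputs $\{0,1\}$, and two tasks with $\theta_1(1)=1$ and $\theta_0(1)=1-a$. Let $\pi(\theta_1)=e^{-K}$ with $K>1$, and let the target be $\theta_1$. After at most $k$ examples, the posterior odds of $\theta_1$ are at most $\omega=(1-a)^{-k}/(e^K-1)$. Every prompt, fixed or random, therefore has error at least $a(1-\omega)$. Set $a=(K-\sqrt K)/k$. As $k\to\infty$ and then $K\to\infty$, the ratio of $a(1-\omega)$ to $K/k$ tends to $1$.
\end{proof}

Sampling demonstrations from the fine-tuned model, as in \cite{sharma}, cannot replace selection in (a). Let $\pi$ be uniform on $\mathrm{Bernoulli}(1)$ and $\mathrm{Bernoulli}(1/2)$, and let $q=\mathrm{Bernoulli}(1-\delta)$ for a small $\delta>0$. A sample from $q$ eventually contains a zero, after which the error is $1/2-\delta$ forever. Part (a) gives $\delta+(\log2)/k$.

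\subsubsection{Linear Classification}

Let $\X$ be any finite subset of the unit ball of $\mathbb R^d$. Let $\Y=\{\pm1\}$ and $\theta_w(y|x)=\sigma(y\,w^\top x)$, where $\sigma$ is the logistic function.

\begin{corollary}
\label{cor:linear}
Suppose the base model is Bayesian with prior $\mathcal N(0,s^2I)$ on the weight vector. For every $w$ and $k\ge1$, a single prompt $S$ with fewer than $k$ examples satisfies
\[
\TV_\infty(\Pb^S,\theta_w)\le\frac1k\left(\frac{\|w\|^2}{2s^2}+\frac d2\log\Big(1+\frac{ks^2}{4d}\Big)\right).
\]
\end{corollary}

\begin{proof}
The expression in parentheses bounds $\log(\theta_w(S)/P(S))$ for every sequence of $k$ examples. This is the regret bound of Kakade and Ng \cite{kakade}, derived in Appendix~\ref{app:regret}. Apply Theorem~\ref{thm:general}(a).
\end{proof}

For $s=1$, error $\varepsilon$ is reached with $\mathcal O\big((\|w\|^2+d\log(2/\varepsilon))/\varepsilon\big)$ examples. For $s^2=4\varepsilon$, it is reached once $k\ge\|w\|^2/(4\varepsilon^2)$, in any dimension. Under these norm bounds, both rates proposed in \cite{sharma} therefore hold, the first up to a logarithm. Neither needs an error term $\eta$ or a query-dependent prompt.

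\subsection{Bounded Context Length}

\subsubsection{No Choice of Demonstrations Beats $K/k$}

\begin{theorem}
\label{thm:lower}
For integers $k\ge d\ge1$, there is a Bayesian base model with one input, $2d$ outputs and a uniform prior on $2^d$ tasks with the following property. For each of these tasks $\theta$ and each random prompt of at most $k$ examples,
\[
\E_S\TV(\Pb^S,\theta)\ge\TV(\E_S\Pb^S,\theta)\ge\frac{d}{16k}.
\]
\end{theorem}

\begin{proof}
Let $\Y=\{1,\dots,d\}\times\{\pm1\}$ and $a=d/(4k)\le1/4$. For $s\in\{\pm1\}^d$, define $\theta_s(j,b)=(1+as_jb)/(2d)$. Given a prompt, let $n_j$ be the number of copies of $(j,1)$ minus the number of copies of $(j,-1)$. The posterior mean of $s_j$ is $m_j=\tanh(n_j\operatorname{artanh}a)$. Since $\operatorname{artanh}a\le2a$, we have $\sum_j|m_j|\le2ak=d/2$. For $G=\{(j,s_j):j\le d\}$,
\[
\theta_s(G)-B_S(G)=\frac a2\Big(1-\frac1d\sum_js_jm_j\Big)\ge\frac a4=\frac d{16k}.
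\]
The set $G$ does not depend on $S$, so the inequality survives averaging. The first inequality of the theorem is convexity.
\end{proof}

To compare with Theorem~\ref{thm:main}, take $\rho=\pi$, let $W$ be the coordinatewise majority vote, and set $\Pf=\theta_W$. Then $K\le d\log2$ and $\delta\to0$ as $N\to\infty$, while every prompt has error at least $K/(12k)$.

Since there is only one input, the bound covers query-dependent retrieval of examples. With responses of length $l$ over $V$ tokens, we can take $k=d=\lfloor V^l/2\rfloor$. Error below $1/16$ then requires more than $\lfloor V^l/2\rfloor$ examples. A general bound polynomial in $l\log V$, such as the one in \cite{sharma}, can therefore hold only with a constant error term $\eta$.

\subsubsection{Without the Fine-Tuned Model, the Rate Is $\sqrt{K/k}$}

The filter consults the fine-tuned model. We now show that more data and more prompting cannot cheaply replace it.

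\begin{definition}[Black-Box Technique]
A \emph{black-box technique} with window $k$, budget $M$ and precision $\gamma$ receives $D$ and a query $x\sim\mu$. It makes at most $M$ adaptive calls to the base model and then outputs a distribution $\widehat p_x$ on $\Y=\{\pm1\}$. A call consists of any prompt of at most $k$ examples and any input. The reply is a sampled output, together with the probability of $+1$ perturbed by independent noise uniform on $[-\gamma,\gamma]$. Computation between calls is unrestricted.
\end{definition}

This definition includes retrieval, prompt search against a validation set, and voting over prompts. Examples may be repeated, relabeled or invented.

\begin{theorem}
\label{thm:blackbox}
There is an absolute constant $K_0$ such that the following holds. Let $K=\log J\ge K_0$ for an integer $J$, and let $k\ge K$, $N\ge64k$ and $k\log N\le e^{K/4}$. There is a distribution over Bayesian base models, each a uniform mixture of $J$ tasks with $\rho=\pi$, such that on average over the base model:
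\begin{enumerate}
\item[(a)] Fine-tuning by maximum likelihood over the $J$ tasks has error at most $2e^{-K}$, and the filter has error at most $3K/k$.
\item[(b)] Every black-box technique with window $k$, budget $e^{K/10}$ and precision $e^{-K/4}$ satisfies
\[
\E\,\TV\big(\widehat p_x,\Pf(\cdot|x)\big)\ge\frac1{10}\sqrt{\frac Kk}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=\frac12\sqrt{K/k}$ and $m=N^2J$, and let $\mu$ be uniform on $\X=\{1,\dots,m\}$. For $s\in\{\pm1\}^m$, put $\theta_s(y|x)=(1+a\,s(x)y)/2$. Draw $s_1,\dots,s_J$ independently from the uniform distribution $U$ on $\{\pm1\}^m$, and give each $\theta_{s_j}$ prior weight $1/J$. By symmetry we may assume that the downstream task is $\theta_{s_1}$. Let $E_1$ be the event that the $N$ inputs of $D$ and the query are all distinct. Then $\Pr(E_1^c)\le N^2/m=1/J$.

\emph{Step 1: fine-tuning succeeds.}
Maximum likelihood maximizes $\sum_iy_is_j(x_i)$ over $j$. On $E_1$, the terms of each such sum are independent signs, with mean $a$ for $j=1$ and mean $0$ otherwise. Apply Hoeffding's inequality at the threshold $aN/2$. Index $1$ is the unique maximizer except with probability
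\[
1/J+Je^{-a^2N/8}\le2/J.
\]
The selected index has entropy at most $K$. Apply Theorem~\ref{thm:main} with $\lambda=1$ to each base model and average. The error is at most $4e^{-K}+2K/k+e^{-k/4}$. This is at most $3K/k$ for large $K_0$, since $k\le e^{K/4}$. This proves (a).

\emph{Step 2: every prompt fits many wrong tasks.}
For each prompt $S$, let $t_S$ be the largest $t$ with $U\{s:\theta_s(S)\ge t\}\ge J^{-1/2}$. Then $t_S>0$ and
\begin{equation}
\label{eq:quantile}
U\{s:\theta_s(S)>t_S\}<J^{-1/2}.
\end{equation}
Let $E_2$ be the event that, for every prompt $S$ of at most $k$ examples, at least $\sqrt J/4$ indices $j\ge2$ have $\theta_{s_j}(S)\ge t_S$. For one prompt, this count is binomial with mean at least $\sqrt J/2$. The Chernoff bound and a union bound give
\[
\Pr(E_2^c)\le(2m+1)^ke^{-\sqrt J/16}\le\exp\big((K+4)e^{K/4}-e^{K/2}/16\big).
\]
On $E_2$, if $\theta_{s_1}(S)\le t_S$, then index $1$ has posterior weight at most $4J^{-1/2}$. Deleting it from the prior changes the output probability by at most that amount. With $\gamma=J^{-1/4}$, the law of the reply then changes in total variation by at most
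\begin{equation}
\label{eq:reply}
4J^{-1/2}\Big(1+\frac1{2\gamma}\Big)\le6J^{-1/4}.
\end{equation}

\emph{Step 3: the technique rarely finds a prompt that favors the true task.}
Consider an \emph{ideal run}, in which the technique receives the same $D$ and $x$, but calls are answered by the uniform mixture of $\theta_{s_2},\dots,\theta_{s_J}$. Given $(D,x)$, the whole transcript of this run is independent of $s_1$. Condition on $(D,x)$, on $E_1$ and on the transcript. The coordinates of $s_1$ are then independent. Each has mean $\pm a$ if it is an input in $D$, and mean $0$ otherwise.

Let $S$ be a prompt used in the ideal run. The event $\theta_{s_1}(S)>t_S$ depends on at most $k$ coordinates of $s_1$. On these coordinates, the density of the conditional law with respect to $U$ has second moment at most $(1+a^2)^k\le J^{1/4}$. By Cauchy--Schwarz and \eqref{eq:quantile}, the event has conditional probability at most
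\begin{equation}
\label{eq:rare}
\big(J^{1/4}J^{-1/2}\big)^{1/2}=J^{-1/8}.
\end{equation}

\emph{Step 4: coupling.}
Give the real and ideal runs the same internal randomness, and couple their replies maximally for as long as they agree. Sum \eqref{eq:reply} and \eqref{eq:rare} over the calls of the ideal run. The two runs differ with probability at most
\[
\Pr(E_1^c)+\Pr(E_2^c)+J^{1/10}\big(J^{-1/8}+6J^{-1/4}\big),
\]
which tends to $0$ as $K\to\infty$, uniformly in $k$ and $N$.

On $E_1$, the sign $s_1(x)$ is uniform and independent of the ideal output. The two possible values of $\theta_{s_1}(1|x)$ differ by $a$. So the ideal output is at distance at least $a/2$ from $\theta_{s_1}(\cdot|x)$ with conditional probability at least $1/2$. By Step 1, $\Pf=\theta_{s_1}$ except with probability $2/J$. For large $K_0$, the real output is therefore at distance at least $a/2$ from $\Pf(\cdot|x)$ with probability at least $2/5$. Its expected error is at least $a/5$, which proves (b).
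\end{proof}

For a uniform mixture of $e^K$ tasks, the excess cross-entropies of successive unselected prompts sum to at most $K$ in expectation. Pinsker's inequality shows that an unselected prompt of random length below $k$ is within expected distance $\sqrt{K/(2k)}$ of the task. Plain ICL is thus optimal in the worst case, up to a constant, among the techniques in Theorem~\ref{thm:blackbox}.

\subsection{Which Capabilities Can Be Elicited}

For a fine-tuned model $q$, let $k_\varepsilon(q)$ be the least $k$ for which some random prompt of at most $k$ examples has $\TV_\infty(\E_S\Pb^S,q)\le\varepsilon$. Let
\[
K_\varepsilon(q)=\inf\{\KL(\rho\|\pi):\TV_\infty(\mathbb P_\rho,q)\le\varepsilon\}.
\]
Either quantity may be infinite.

\begin{corollary}
\label{cor:char}
Under Assumption~\ref{as:bayes}, prompts approximate $q$ to every accuracy if and only if $K_\varepsilon(q)<\infty$ for all $\varepsilon>0$. For each $\varepsilon>0$,
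\[
k_{2\varepsilon}(q)\le K_\varepsilon(q)/\varepsilon+1.
\]
If every task in the support of $\pi$ gives every output probability at least $e^{-L}$, then also $k_\varepsilon(q)\ge K_\varepsilon(q)/L$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:uniform}(b) with $k=\lfloor K_\varepsilon(q)/\varepsilon\rfloor+1$. Conversely, a random prompt of at most $k$ examples has output distribution $\mathbb P_\rho$, where $\rho$ is the average of its posteriors. The density $d\rho/d\pi=\E_S[\theta(S)/P(S)]$ is bounded, because there are finitely many such prompts. So $\KL(\rho\|\pi)$ is finite. Under the last hypothesis the density is at most $e^{kL}$, which gives $\KL(\rho\|\pi)\le kL$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Theoretical Foundations}
Corollary~\ref{cor:char} gives a precise meaning to the claim that a capability is latent. A behavior can be elicited exactly when it can be approximated by reweighting the pretraining tasks, and the divergence of that reweighting controls the prompt length. In the worst case, one nat costs $\Theta(1/\varepsilon)$ selected demonstrations or $\Theta(1/\varepsilon^2)$ unselected ones.

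\subsection{Practical Implications}
Replacing a fine-tuned model by a prompt is easier than avoiding fine-tuning altogether. Once the fine-tuned model exists, the filter needs only forward passes, and the fine-tuned weights can then be discarded. Without that model, exponentially many black-box calls may fail to match a short prompt that exists. An unsuccessful prompt search is therefore not proof that a behavior cannot be prompted, which matters when prompting is used to evaluate capabilities.

\subsection{Limitations}
\begin{itemize}
\item \textbf{Model of ICL.} We do not prove that a trained transformer satisfies Assumption~\ref{as:bayes} or the hypotheses of Theorem~\ref{thm:general}. Filtered prompts can be atypical of pretraining, so small average pretraining loss does not by itself bound the error $\eta$ of Section~\ref{sec:practical}.
\item \textbf{Size of $K$.} The bounds are informative only when $k>K$. They give nothing for tasks far from the support of the prior.
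\item \textbf{Construction.} Theorem~\ref{thm:main} is efficient and uses real examples. Theorems~\ref{thm:general} and~\ref{thm:uniform} are existence results, and their examples need not come from $D$.
\item \textbf{Scope of the lower bounds.} They are worst-case statements about prompts made of examples. Theorem~\ref{thm:blackbox} does not cover exact real-valued outputs or access to gradients.
\end{itemize}

\subsection{Future Directions}
We report no experiments, and the predicted $1/k$ decay can be tested directly on base and fine-tuned pairs. On the theoretical side, it remains to identify natural priors for which the rate $K/k$ can be reached efficiently without a fine-tuned model, and to decide whether Theorem~\ref{thm:blackbox} holds with exact output probabilities.

\section{Conclusion}
For a Bayesian base model, $k$ examples selected from the fine-tuning data reproduce a fine-tuned model up to a constant multiple of its own error plus $K/k$, apart from an exponentially small term. One pass over the data finds these examples, and no choice of demonstrations achieves a better worst-case rate. Black-box techniques that lack the fine-tuned model remain at $\sqrt{K/k}$ unless they make exponentially many calls.

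\appendix
\section{Additional Details}

\subsection{Derivation of the Regret Bound in Corollary~\ref{cor:linear}}
\label{app:regret}

We recall the argument of \cite{kakade}. Fix a prompt $S$ of $k$ examples, and let $w'\sim\mathcal N(w,\alpha s^2I)$ for some $\alpha>0$. The function $-\log\sigma$ has second derivative at most $1/4$, and the inputs have norm at most $1$. Taylor's theorem gives
\[
\E\log\theta_{w'}(S)\ge\log\theta_w(S)-\frac{k\alpha s^2}{8}.
\]
By a change of measure and Jensen's inequality,
\[
\log P(S)\ge\E\log\theta_{w'}(S)-\KL\big(\mathcal N(w,\alpha s^2I)\,\|\,\mathcal N(0,s^2I)\big).
\]
Combining these with the formula for the divergence between Gaussians,
\[
\log\frac{\theta_w(S)}{P(S)}\le\frac{k\alpha s^2}{8}+\frac{\|w\|^2}{2s^2}+\frac d2\big(\alpha-1-\log\alpha\big).
\]
For $\alpha=(1+ks^2/(4d))^{-1}$, the terms $k\alpha s^2/8$ and $d(\alpha-1)/2$ cancel. What remains is
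\[
\frac{\|w\|^2}{2s^2}+\frac d2\log\Big(1+\frac{ks^2}{4d}\Big).
\]

\end{document}
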